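\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Att}{\mathsf{Att}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lin}{lin}

\title{A Short Proof That Softmax Attention Outperforms Linear Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear attention avoids the quadratic cost of softmax attention, usually at some loss of accuracy. Deng, Song, Yuan and Zhou gave a theoretical account of this loss. For both self-attention and cross-attention, they constructed two datasets that a softmax network with random sign weights separates, while the same network with linear attention outputs zero on both.

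Their proof estimates each layer entry by entry, in eight separate cases. We give one short argument for all eight, with the same datasets, networks and thresholds. Once the normalization is cleared, a neuron takes a vote in which one token has weight $r$ and every other token has weight $1$. The theorem follows by comparing $r$ with the sequence length $n$.

The argument has explicit constants, covers all inputs simultaneously, and lowers the required embedding dimension from polynomial to logarithmic in $n$.
\end{abstract}

\section{Introduction}

Large language models are built on the Transformer \cite{vsp+17}, whose softmax attention compares every pair of tokens. Its cost is therefore quadratic in the sequence length. Linear attention \cite{kvpf20} removes the exponential and brings the cost down to linear, but it tends to be less accurate.

Deng, Song, Yuan and Zhou \cite{dsyz23} exhibited this gap on a classification task whose label depends on the size of a single outlier entry. They treat two settings (self and cross), two datasets and two kinds of attention. Each of the eight combinations takes three lemmas, which bound the attention weights, the coordinates of the output, and a random signed sum of those coordinates. Our starting point is that
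\begin{center}
\textit{all eight cases are decided by the weight of the outlier relative to an ordinary token.}
\end{center}

Let $A_1,A_2\in\R^{n\times d}$ be the input sequences, let $X=QK^\top\in\R^{d\times d}$ be the query--key matrix, and let $V\in\R^{d\times d}$ be the value matrix. Write $\lin(x):=x$. For $\kappa\in\{\exp,\lin\}$, applied entrywise, attention is
\begin{align}\label{eq:att}
\Att_\kappa:=D^{-1}WA_2V,\qquad W:=\kappa(A_1XA_2^\top),\qquad D:=\diag(W{\bf 1}_n).
\end{align}
The four-layer network $F_\kappa$ of \cite{dsyz23} passes each row of $\Att_\kappa$ to $m$ ReLU neurons with random sign weights and adds up the results.

\subsection{Our Result}

We give a new proof of the two main theorems of \cite{dsyz23}. In both statements, $\D_0$, $\D_1$, $F_{\exp}$ and $F_{\lin}$ are the datasets and networks of that paper, $n$ is large, $m=\lceil C\log(n/\delta)\rceil$ and $d\geq C'\log(n/\delta)$, for suitable constants $C$ and $C'$.

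\begin{theorem}[Self-attention, informal version of Theorem~\ref{thm:main}]\label{thm:self}
For the self-attention datasets, where $A_1=A_2$, with probability $1-\delta/\poly(n)$ over the signs,
\begin{itemize}
\item $F_{\exp}$ is positive on all of $\D_1$ and zero on all of $\D_0$;
\item $F_{\lin}$ is zero on all of $\D_0\cup\D_1$.
\end{itemize}
\end{theorem}

\begin{theorem}[Cross-attention, informal version of Theorem~\ref{thm:main}]\label{thm:cross}
The same two conclusions hold, with the same probability, for the cross-attention datasets, where $A_1\neq A_2$.
\end{theorem}

Two changes shorten the proof. First, we apply a neuron to the tokens \emph{before} averaging them. Only the sign of the average matters, so no normalized weight and no coordinate of $\Att_\kappa$ has to be estimated. Second, the resulting sum involves a neuron only through three of its signs and one average of signs, and this average does not depend on the input, the row or $\kappa$. A single event therefore serves all eight cases, and the rest of the proof is two deterministic inequalities.

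\section{Related Work}

The closest work is \cite{dsyz23}. The theorem, the datasets, the networks and the use of Hoeffding's inequality all come from there. We use none of its lemmas, and we know of no other proof of its theorem. Song, Xu and Yin \cite{sxy23} carried the same layer-by-layer method over to polynomial attention of high and low degree.

Other comparisons of the two mechanisms use different models. Qin et al.\ \cite{qhs+22} observed that linear attention is diluted over long sequences. Han et al.\ \cite{hpx+24} proved that softmax weights determine the query under a rank condition, whereas linear attention weights do not. There are gaps in risk for single-location regression \cite{dmb+25} and Gaussian mixtures \cite{gbb26}, and a gap in expressiveness for function composition \cite{yhl+26}. These results do not address the networks and datasets of \cite{dsyz23}.

Our ingredients are elementary and have been used elsewhere. Clearing the positive denominator of an attention head is a known step in lower bounds for attention. Hsu and Xu \cite[Section~4]{hx26} use it to write a linear test as a sum of per-token terms; see also \cite{vdrs26}. The fact that scores of order $\log n$ let one token compete with $n$ others underlies the attention scaling of Chiang and Cholak \cite{cc22} and the phase transition of Chen et al.\ \cite{clpr25}. Our contribution is to reduce the whole analysis of \cite{dsyz23} to one such sum.

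\paragraph{Roadmap.}
Section~\ref{sec:pre} defines the networks and the datasets. Section~\ref{sec:property} turns each neuron into a weighted vote, and Section~\ref{sec:class} counts the vote. Section~\ref{sec:main} states the formal theorem and finishes its proof. The appendix contains two supplements, on which that proof does not depend.

\section{Preliminary}\label{sec:pre}

\paragraph{Notations.}
We write $[n]:=\{1,\dots,n\}$, and $\I[\cdot]$ is the indicator of a condition. Logarithms are natural. The all-ones vector and matrix are ${\bf 1}_n$ and ${\bf 1}_{d\times d}$, and $A_{j,*}$ is row $j$ of $A$. We number the coordinates of $\R^d$ from $0$, so its standard basis is $e_0,\dots,e_{d-1}$.

\subsection{Probability Tools}

\begin{lemma}[Hoeffding \cite{h63}]\label{lem:hoeffding}
If $\mu$ is the average of $k$ independent uniform signs and $\eta>0$, then $\Pr[|\mu|\geq\eta]\leq 2\exp(-k\eta^2/2)$.
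\end{lemma}

\subsection{Definitions of Functions}

\begin{definition}[Networks, {\cite[Appendix~C]{dsyz23}}]\label{def:net}
Let $V=I_d$, and let $y_1,\dots,y_m$ be independent and uniform in $\{-1,+1\}^d$. Put $\phi(x):=\max\{x,0\}$. Given $X$ and a threshold $\tau$, define
\begin{align*}
F_\kappa(A_1,A_2):=\phi\Big(\sum_{i=1}^n\sum_{l=1}^m\phi\big(\langle(\Att_\kappa)_{i,*},y_l\rangle-\tau\big)\Big).
\end{align*}
\end{definition}

\subsection{Definition of Datasets}

Throughout, $n\geq100$ and $k$ divides $n$. The \emph{group} of token $j\in[n]$ is the number $g(j)\in[k]$ congruent to $j$ modulo $k$. Each group thus has $n/k$ tokens. An input has an \emph{outlier} $s\in[n]$ and an amplitude $a$. The dataset $\D_0$ consists of the inputs with $a=a_0$, and $\D_1$ consists of those with $a=a_1$.

\begin{definition}[Self-attention, {\cite[Appendix~D]{dsyz23}}]\label{def:self}
Let $d=k+2$, $a_0\in(0,0.1)$ and $a_1\geq0.7$. Let $b,c\geq0.1$ satisfy $b+c=1$. The inputs are
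\begin{align*}
(A_1)_{j,*}=(A_2)_{j,*}=\sqrt{\log n}\,\big(a\,\I[j=s]\,e_0+b\,e_{g(j)}+c\,e_{d-1}\big).
\end{align*}
The networks use $X={\bf 1}_{d\times d}$ and $\tau=(c+0.1)\sqrt{\log n}$.
\end{definition}

\begin{definition}[Cross-attention, {\cite[Appendix~F]{dsyz23}}]\label{def:cross}
Let $d=k+1$, $a_0\in(0,0.1)$ and $a_1\geq1$. An input has a second index $q\in[n]$, and
\begin{align*}
(A_1)_{i,*}=(\log n)\big(a\,\I[i=q]\,e_0+e_1+\dots+e_k\big),\qquad
(A_2)_{j,*}=\I[j=s]\,e_0+e_{g(j)}.
\end{align*}
The networks use $X=I_d$ and $\tau=0.9$.
\end{definition}

\section{Property of Dataset}\label{sec:property}

We first observe that every row of $W$ treats the ordinary tokens alike.

\begin{lemma}[Weights]\label{lem:weights}
In both settings, row $i$ of $W$ is a positive multiple of $(1,\dots,1,r_i,1,\dots,1)$, where $r_i\geq1$ is in position $s$. The largest ratio $R:=\max_i r_i$ is
\begin{align*}
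R=\begin{cases}
1+a&\text{for linear attention,}\\
n^{a(1+a)}&\text{for softmax self-attention,}\\
n^{a}&\text{for softmax cross-attention.}
\end{cases}
\end{align*}
\end{lemma}

\begin{proof}
When $X={\bf 1}_{d\times d}$, the score of two tokens is the product of their coordinate sums. When $X=I_d$, it is their inner product. Hence
\begin{align*}
\frac{(A_1XA_2^\top)_{i,j}}{\log n}=
\begin{cases}
(1+a\,\I[i=s])\,(1+a\,\I[j=s])&\text{for self-attention,}\\
1+a\,\I[i=q]\,\I[j=s]&\text{for cross-attention.}
\end{cases}
\end{align*}
In each row this is positive, constant on $j\neq s$, and at least as large at $j=s$. Apply $\kappa$ to the scores and divide by the common entry. The ratio is largest in row $s$ and row $q$ respectively, where it has the stated value.
\end{proof}

In both settings, the rows of $A_2$ and the threshold have the form
\begin{align*}
(A_2)_{j,*}=\rho\,\big(\alpha\,\I[j=s]\,e_0+b\,e_{g(j)}+c\,e_{d-1}\big),\qquad\tau=\rho\,(c+\theta).
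\end{align*}
For self-attention, $(\rho,\alpha,\theta)=(\sqrt{\log n},a,0.1)$. For cross-attention, $\rho=\alpha=b=1$, $c=0$ and $\theta=0.9$.

\begin{definition}[Votes]\label{def:votes}
For $\sigma\in\{-1,+1\}^d$, the vote of token $j$ is
\begin{align}\label{eq:vote}
z_j:=\frac{\langle(A_2)_{j,*},\sigma\rangle-\tau}{\rho}
=\alpha\,\I[j=s]\,\sigma_0+b\,\sigma_{g(j)}-c\,(1-\sigma_{d-1})-\theta.
\end{align}
The total in which the outlier has weight $r$ is
\begin{align*}
T(r,\sigma):=\sum_{j=1}^n z_j+(r-1)z_s.
\end{align*}
\end{definition}

\begin{lemma}[Neurons as votes]\label{lem:votes}
If $T(r_i,y_l)>0$ for some $i\in[n]$ and $l\in[m]$, then $F_\kappa>0$. Otherwise $F_\kappa=0$.
\end{lemma}

\begin{proof}
Since $D_{i,i}=\sum_jW_{i,j}>0$, we have
\begin{align}\label{eq:clear}
\langle(\Att_\kappa)_{i,*},\sigma\rangle-\tau=\frac{\rho}{D_{i,i}}\sum_{j=1}^nW_{i,j}\,z_j.
\end{align}
By Lemma~\ref{lem:weights}, this is a positive multiple of $T(r_i,\sigma)$. Now take $\sigma=y_l$ in Definition~\ref{def:net}.
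\end{proof}

\section{Binary Classification}\label{sec:class}

\subsection{Random Signs}

Write $\mu(\sigma):=(\sigma_1+\dots+\sigma_k)/k$. The next lemma is our only use of randomness.

\begin{lemma}[Good signs]\label{lem:good}
Call $y_1,\dots,y_m$ \emph{good} if
\begin{itemize}
\item $|\mu(y_l)|\leq0.05$ for every $l\in[m]$, and
\item for every $h\in[k]$, some $y_l$ equals $+1$ in coordinates $0$, $h$ and $d-1$.
\end{itemize}
They are good with probability at least $1-\epsilon$, where $\epsilon:=2m\exp(-k/800)+k\,(7/8)^m$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:hoeffding}, the first condition fails for a given $l$ with probability at most $2\exp(-k/800)$. The second prescribes at most three signs, so it fails for a given $h$ with probability at most $(7/8)^m$. Take a union bound.
\end{proof}

\subsection{Counting the Votes}

\begin{lemma}[Outcome of the vote]\label{lem:count}
Let $y_1,\dots,y_m$ be good, and let $r\geq1$.
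\begin{itemize}
\item {\bf Part 1.} For every input and every $l$, we have $T(r,y_l)\leq r(1+\alpha)-n/20$.
\item {\bf Part 2.} If the input is in $\D_1$ and $r\geq n$, then $T(r,y_l)\geq n/10$ for some $l$.
\end{itemize}
\end{lemma}

\begin{proof}
The groups have equal size, so summing Eq.~\eqref{eq:vote} gives
\begin{align}\label{eq:sum}
\sum_{j=1}^n z_j=\alpha\sigma_0+n\big(b\,\mu(\sigma)-c\,(1-\sigma_{d-1})-\theta\big).
\end{align}
For every $\sigma=y_l$ we have $|b\,\mu(\sigma)|\leq0.05$, because $0\leq b\leq1$.

{\bf Proof of Part 1.}
Since $c\,(1-\sigma_{d-1})\geq0$ and $\theta\geq0.1$, Eq.~\eqref{eq:sum} gives $\sum_jz_j\leq\alpha-n/20$, and Eq.~\eqref{eq:vote} gives $z_s\leq1+\alpha$. Add $r-1$ times the second bound to the first.

{\bf Proof of Part 2.}
Choose $\sigma=y_l$ with $\sigma_0=\sigma_{g(s)}=\sigma_{d-1}=1$. Then Eq.~\eqref{eq:sum} gives $\sum_jz_j\geq-n(\theta+0.05)$. The outlier votes $z_s=\alpha+b-\theta$, which is at least $0.6$ for self-attention and equals $1.1$ for cross-attention. In both cases $z_s\geq\theta+0.2$. Therefore
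\begin{align*}
T(r,\sigma)\geq-n(\theta+0.05)+(n-1)(\theta+0.2)=0.15n-\theta-0.2\geq n/10,
\end{align*}
where the first step uses $r\geq n$, and the last uses $\theta\leq0.9$ and $n\geq100$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}[Formal version of Theorems~\ref{thm:self} and~\ref{thm:cross}]\label{thm:main}
Take the datasets and networks of Definition~\ref{def:self} or Definition~\ref{def:cross}, with $n\geq100$. Let $\epsilon=2m\exp(-k/800)+k\,(7/8)^m$. With probability at least $1-\epsilon$, the following hold for all inputs simultaneously.
\begin{itemize}
\item {\bf Part 1.} $F_{\exp}>0$ on $\D_1$.
\item {\bf Part 2.} $F_{\exp}=F_{\lin}=0$ on $\D_0$.
\item {\bf Part 3.} $F_{\lin}=0$ on $\D_1$, provided that $n\geq20(1+a_1)^2$.
\end{itemize}
Moreover, let $\delta\in(0,1)$ and $p\geq0$. If $m\geq8(p+2)\log(n/\delta)$ and $k\geq800m$, then $\epsilon\leq\delta/n^p$.
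\end{theorem}

\begin{proof}
By Lemma~\ref{lem:good}, we may assume that the signs are good. Lemmas~\ref{lem:votes} and~\ref{lem:count} then show that $F_\kappa=0$ whenever $R(1+\alpha)\leq n/20$, and that $F_\kappa>0$ on $\D_1$ whenever $R\geq n$. It remains to read off $R$ from Lemma~\ref{lem:weights}.

{\bf Proof of Part 1.}
We have $R\geq n^{0.7\cdot1.7}\geq n$ for self-attention, and $R=n^{a_1}\geq n$ for cross-attention.

{\bf Proof of Part 2.}
Here $\alpha\leq1$ and $R\leq\max\{1.1,n^{0.11}\}\leq n/40$, because $n\geq100$.

{\bf Proof of Part 3.}
Here $\alpha\leq a_1$, so $R(1+\alpha)\leq(1+a_1)^2\leq n/20$.

For the last claim, we have
\begin{align*}
\epsilon\leq2m\exp(-m)+n\exp(-m/8)\leq(n+1)\exp(-m/8)\leq(n+1)(\delta/n)^{p+2}\leq\delta/n^p,
\end{align*}
where the first step uses $800m\leq k\leq n$, the second uses $2m\leq\exp(7m/8)$, and the third uses the lower bound on $m$.
\end{proof}

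\paragraph{Comparison with the original statement.}
Theorem~\ref{thm:main} gives the eight conclusions of \cite[Appendices~D and~F]{dsyz23}, which are the formal content of Theorems~1.1, 1.2 and~6.2 there.\footnote{Two subscripts are interchanged in the printed conclusion of their Theorem~6.2. We follow the intended statement, which is the one in their Appendix~D and in the success event of their Section~7.} The hypotheses compare as follows.
\begin{itemize}
\item The width is $m=\Theta(\log(n/\delta))$ in both papers.
\item For $F_{\lin}$ on $\D_1$, they assume $a_1=O(1)$ (proof of their Lemma~D.12, and their Theorem~F.13). This implies the condition in Part~3 for large $n$.
\item They assume $d=\omega(n^{0.02})$ and treat $\log(n/\delta)$ as $\poly(\log n)$. This implies $k\geq800m$ for large $n$. For $F_{\exp}$ on $\D_0$, their Theorems~D.9 and~F.9 further assume $d=\omega(n^{4a_0+0.02})$ and $d=\omega(n^{2a_0+0.02})$ respectively. We need neither.
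\end{itemize}

\section{Conclusion}

The separation of \cite{dsyz23} is a contest between one outlier and $n-1$ ordinary tokens, whose average vote is negative. The outlier needs weight of order $n$ to win. Softmax gives it the weight $n^{a(1+a)}$ or $n^a$, which passes $n$ as $a$ goes from $a_0$ to $a_1$. Linear attention gives it only $1+a$.

\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{sec:identity} applies the same count to self-attention with $X=I_d$. Section~\ref{sec:all} gives datasets on which the linear network fails for every choice of weights.

\section{Self-Attention with the Identity Query--Key Matrix}\label{sec:identity}

Appendix~E of \cite{dsyz23} considers the following variant for $d=\omega(n^{2b^2+0.02})$. It proves that $F_{\exp}>0$ on $\D_1$ and omits the proofs of the other three conclusions.

\begin{theorem}
Change Definition~\ref{def:self} so that
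\begin{itemize}
\item $X=I_d$ and $a_1\geq1$;
\item $b\in(0,0.2)$ and $c=\sqrt{1-b^2}$;
\item $k=\omega(n^{b^2})$.
\end{itemize}
For large $n$ and good signs, Parts~1 and~2 of Theorem~\ref{thm:main} hold. If $a_1=O(1)$, then also $F_{\lin}=0$ on $\D_1$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:count} still holds, because its proof does not involve $X$ and uses only $0\leq b\leq1$ and $c\geq0$ about $b$ and $c$. The scores are now
\begin{align*}
(A_1A_2^\top)_{i,j}=\big(c^2+b^2\,\I[g(i)=g(j)]+a^2\,\I[i=j=s]\big)\log n.
\end{align*}
Divide row $i$ of $W$ by $\kappa(c^2\log n)$, and call the entry in position $s$ again $r_i\geq1$. The other entries equal $1$, except for at most $n/k$ of them, which lie in $[1,2n^{b^2}]$. Also $|z_j|\leq3$ for $j\neq s$. So Eq.~\eqref{eq:clear} is a positive multiple of a number within $6n^{1+b^2}/k=o(n)$ of $T(r_i,\sigma)$.

For softmax, $R=n^{a^2+b^2}$, which is at least $n$ on $\D_1$ and at most $n^{0.05}$ on $\D_0$. For linear attention, $R=(1+a^2)/c^2=O(1)$. By Lemma~\ref{lem:count}, some total is at least $n/10$ for softmax on $\D_1$, and every total is at most $-n/20+o(n)$ in the other three cases. An error of $o(n)$ changes none of these signs.
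\end{proof}

\section{Linear Attention with Arbitrary Weights}\label{sec:all}

Theorem~\ref{thm:main}, like its original, compares two networks with prescribed weights. A retuned linear network can separate the datasets of Definition~\ref{def:self}, because coordinate $0$ of each row of $\Att_{\lin}$ equals $\sqrt{\log n}\cdot a(1+a)/(n+a)$, which increases with $a$.

If the datasets may be changed, the linear network can be made to fail for all weights. We combine two known facts: linear attention assigns the same weights to collinear queries \cite{hpx+24}, and it reads the keys and values only through sums over the tokens \cite{kvpf20}. The triples $(1,4,4)$ and $(2,2,5)$ below are a classical Prouhet--Tarry--Escott pair, with equal sums and equal sums of squares.

\begin{theorem}
Let $d\geq1$ and $A_2=xe_0^\top$, where $x\in\R^n$ is $(1,4,4,1,\dots,1)$ for $\D_0$ and $(2,2,5,1,\dots,1)$ for $\D_1$. Let $A_1=A_2$ for self-attention and $A_1=5\cdot{\bf 1}_ne_0^\top$ for cross-attention.
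\begin{itemize}
\item {\bf Part 1.} For all $X$ and $V$ for which it is defined, $\Att_{\lin}$ is the same on $\D_0$ and $\D_1$.
\item {\bf Part 2.} Let $X=(\log n)I_d$ and $\tau=4$. With probability at least $1-2^{-m}$, we have $F_{\exp}=0$ on $\D_0$ and $F_{\exp}>0$ on $\D_1$.
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Proof of Part 1.}
Every row of $W$ is a multiple of $x^\top$, and the multiple is nonzero when $D$ is invertible. So on both datasets,
\begin{align*}
\Att_{\lin}=\frac{\sum_jx_j^2}{\sum_jx_j}\,{\bf 1}_ne_0^\top V=\frac{n+30}{n+6}\,{\bf 1}_ne_0^\top V.
\end{align*}

{\bf Proof of Part 2.}
Use Eq.~\eqref{eq:clear} with $\rho=1$ and $z_j=x_j\sigma_0-4$. On $\D_0$ no vote is positive. With probability $1-2^{-m}$, some $\sigma=y_l$ has $\sigma_0=1$. For this $\sigma$ and the input in $\D_1$, row $3$ gives $\sum_jn^{5x_j}(x_j-4)\geq n^{25}-3n^{11}>0$.
\end{proof}

\end{document}
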